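# BLIND EXTRACTION BY QUADRATIC CONTRAST FUNCTIONS: THE LIMIT OF A LONG RANDOM REFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cross-cumulant between an equalizer output and a random reference signal is a quadratic criterion, known to separate noiseless invertible mixtures. We ask what its maximizer becomes when no such model holds and the reference filter is long. We consider exact cumulants of any order $R\ge3$ of a real, prewhitened, stationary signal under a summability condition, with a Gaussian reference filter and an equalizer both of length $D$. Apart from one explicit degenerate configuration, the equalizer given by a *single eigenvalue problem* converges in probability, as $D\to\infty$, to the set of *global* maximizers of the non-convex auto-cumulant contrast. When these maximizers are nondegenerate, we obtain the limit law. Each is selected with a probability given by a determinant, the rescaled error is Gaussian, and the mean square error is $(a+o(1))/\log D$ with an explicit constant $a\ge0$.

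## 1. INTRODUCTION

A source can be extracted from a convolutive mixture by maximizing the modulus of an auto-cumulant of the equalizer output [1, 2]. With noise, or with more sources than sensors, this criterion may have local maxima of unequal quality. Its stationary points and the local behaviour of related gradient algorithms are studied in [3, 4].

A cheaper approach fixes all but two arguments of the cumulant, using reference signals, and solves an eigenvalue problem [5]. Castella, Rhioui, Moreau and Pesquet [6] showed that this works at any order and that the reference can be drawn at random; see also [7]. These guarantees concern noiseless invertible mixtures of independent sources. Later schemes which update the reference are shown to reach stationary points of the kurtosis [8].

The length of the reference filter plays no role in the theory of [6], and it equals 3 in the experiments. In this paper we let it grow, and we drop the mixing model. For real whitened signals with summable cumulants, and outside one degenerate configuration, the quadratic criterion then asymptotically finds the global maximum of the criterion it was meant to replace (Proposition 1). No iteration is used, and no sign condition is put on the cumulants. For nondegenerate maxima we determine the limit law (Proposition 2). For such maxima and $R=3,4$, reference updates with unconstrained filters then converge geometrically to a global maximizer with high probability (Proposition 3). We know of no earlier result of this kind for reference-based criteria.

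The mechanism is as follows. Somewhere in a white Gaussian filter of length $D$ one finds any prescribed short pattern with energy close to $2\log D$, and none with much more. The dominant eigenvector settles on the most favourable pattern. By a theorem of Banach, the best patterns are the maximizers of the auto-cumulant.

Several ideas are borrowed. Lucky Gaussian contractions are used for tensor decomposition in [9]. Concentration of extreme eigenvectors on optimally shaped islands is familiar for random Schrödinger operators [10, 11, 12], and its link with a nonlinear variational problem is discussed in [13]. Those results concern a Laplacian plus a random potential. They do not cover our operator, which is non-local, polynomial in the noise and without positivity. The determinant comes from Laplace's method for Gaussian tails, as in [14] in finite dimension.

All statements are asymptotic and use exact cumulants. We make no claim about sample size or running time.

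## 2. MODEL AND PROBLEM FORMULATION

Let $\mathbf u(n)$ be a real, zero-mean, stationary, $Q$-dimensional signal with finite moments of order $R\ge3$. It stands for the observations after whitening, so that $\mathrm E\{\mathbf u(n)\mathbf u(n')^T\}=\delta_{n-n'}\mathbf I$. We put $m=R-2$.

A filter is a sequence $w=(w_a)$ indexed by $a=(k,i)\in\mathbb Z\times\{1,\dots,Q\}$, and $k=k_a$ is called the time of $a$. Its output is $y(n)=\sum w_{(k,i)}u_i(n-k)$, whose variance is $\|w\|^2=\sum w_a^2$. Square-summable filters form a Hilbert space $\mathcal H$. The restriction of $w$ to a set of times $I$ is written $w1_I$. Define
$$\kappa(a_1,\dots,a_R)=\mathrm{Cum}\{u_{i_1}(-k_1),\dots,u_{i_R}(-k_R)\}.$$

**A.1** The array $\kappa$ is not identically zero, and
$$A\triangleq\sup_{a_1}\sum_{a_2,\dots,a_R}\Big(1+\max_{j,l}|k_j-k_l|\Big)|\kappa(a_1,\dots,a_R)|<\infty .$$

The sum is finite, for instance, for a finite impulse response (FIR) mixture of any number of independent i.i.d. sources in nonsingular white Gaussian noise, because the whitening filter then decays exponentially.

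Cumulants of filter outputs are given by the symmetric, shift-invariant form
$$T(f_1,\dots,f_R)=\sum\kappa(a_1,\dots,a_R)f_{1,a_1}\cdots f_{R,a_R}.$$
Powers denote repeated arguments. The classical contrast is $|T(w^R)|$, and we set
$$\Lambda=\sup_{\|w\|=1}|T(w^R)|>0,\qquad \mathcal M=\{w\in\mathcal H:\ \|w\|=1,\ |T(w^R)|=\Lambda\}.$$

For a bounded filter $v$, let $\mathbf C_v$ be the symmetric operator defined by $\langle f,\mathbf C_vg\rangle=T(f,g,v^m)$. Then $|\langle w,\mathbf C_vw\rangle|$ is the criterion of [6], with all references equal to the output of $v$.

From now on, $v$ has independent $\mathcal N(0,1)$ coefficients at times $1,\dots,D$ and vanishes elsewhere. We study
$$\lambda=\max\{|\langle w,\mathbf C_vw\rangle|:\ \|w\|=1,\ w=w1_{[1,D]}\}\tag{1}$$
and any measurable choice of maximizer $\hat w$. This is a dominant eigenvector of one $QD\times QD$ matrix. We write $\tau=\sqrt{2\log D}$.

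In the proofs, $T$ is rescaled so that $\Lambda=1$. The positive constants $K$ and $c$, and those implied by $O(\cdot)$, depend only on $\kappa$.

## 3. GLOBAL OPTIMALITY OF THE QUADRATIC CRITERION

### 3.1. Background

Banach's theorem [15] states that a continuous symmetric multilinear form on a real Hilbert space has the same norm as its polynomial. Thus
$$|T(f_1,\dots,f_R)|\le\Lambda\|f_1\|\cdots\|f_R\|.\tag{2}$$
The Cauchy–Schwarz inequality and A.1 give
$$|T(f,g,h_1,\dots,h_m)|\le A\|f\|\,\|g\|\prod_i\|h_i\|_\infty ,\tag{3}$$
where $A$ may be replaced by $A/t$ if two arguments have supports at distance at least $t$ in time.

Suppose that $g$ and $g'$ are bounded by $b$, and differ by at most $\sigma$ at all times within $t$ of the support of $f$. Replacing the $m$ copies one at a time, we get
$$\|(\mathbf C_g-\mathbf C_{g'})f\|\le mAb^{m-1}(\sigma+2b/t)\|f\|.\tag{4}$$

One configuration has to be excluded, as Example 3 will show.

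**A.2** There is no orthonormal pair $f_1,f_2\in\mathcal H$ such that $T((f_1\cos\theta+f_2\sin\theta)^R)=\Lambda\cos R\theta$ for all $\theta$.

Such a plane contains $R$ pairwise non-parallel maximizers. Three distinct shifts of a nonzero filter are linearly independent, so A.2 holds if the maximizer is unique up to sign and shift. For even $R$, it also holds unless $T(w^R)$ takes both values $\pm\Lambda$ on the unit sphere.

The next lemma combines two known arguments: concentration-compactness [16], and the equality case of (2), for which see [17].

**Lemma 1** *Assume A.1. Let $w_n,z_n$ be unit filters with $|T(w_n,w_n,z_n^m)|\to\Lambda$. After a common shift of each pair, a subsequence converges in norm to a pair $(w,z)$. In particular, $\mathcal M$ is nonempty and compact up to shifts. Under A.2, $z=\pm w$ and $w\in\mathcal M$.*

*Proof:* By (3), $\|z_n\|_\infty$ stays away from zero. After shifting and extracting, $w_n\to w$ and $z_n\to z\ne0$ weakly. Write $w_n=w+w_n'$ and $z_n=z+z_n'$, and expand $T$.

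A mixed term contains a fixed argument $f$ and a weakly null argument $g_n$. It is bounded by $2^m\sum|\kappa||f_{a_1}||g_{n,a_2}|$. This is the inner product of $|g_n|$ with a fixed element of $\mathcal H$, so it tends to zero. Applying (2) to the two remaining terms gives
$$1\le\|w\|^2\|z\|^m+(1-\|w\|^2)(1-\|z\|^2)^{m/2}.$$
Since $z\neq0$, this forces $\|z\|=1$ and then $\|w\|=1$. The convergence therefore holds in norm. Taking $w_n=z_n$ gives the claim on $\mathcal M$.

Suppose now that $w$ and $z$ are not parallel. Restrict $T$ to their plane, with the sign chosen so that $T(w,w,z^m)=1$. We use the following fact. Let a symmetric bilinear form of norm at most 1 on a plane equal 1 at two non-parallel unit vectors, of angles $\theta_1,\theta_2$. Its matrix exchanges these vectors, so the form is $\cos(\phi_1+\phi_2-\theta_1-\theta_2)$ in angular coordinates, and it has zero trace.

Apply this fact to slots $1$ and $j$, for $j=3,\dots,R$ in turn. The value 1 is preserved when the copies of $z$ are turned by arbitrary small angles $t_j$ and the first copy of $w$ is turned by $-\sum t_j$. If $\sum t_j\ne0$, the first two arguments are not parallel, so the trace over the first two slots vanishes. By multilinearity this trace vanishes identically.

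The polynomial of $T$ is thus harmonic on the plane, and equals $b\cos R(\theta-\theta_0)$ on its unit circle. Banach's theorem on the plane gives $|b|=1$, which contradicts A.2. ■

### 3.2. Localization of the equalizer

Many parts of the reference are almost equally favourable. An equalizer spread over several of them would mix several delays, so we must show that a single part wins.

Given $\varepsilon>0$, let $v^\sharp$ retain the coefficients of $v$ whose modulus exceeds $\varepsilon\tau$. Given an integer $B$, put
$$I_j=((j-1)B,(j+1)B),\qquad J_j=((j-2)B,(j+2)B).$$
For each $j$ such that $I_j$ meets $[1,D]$, let $\lambda_j$ be the maximum of $|\langle w,\mathbf C_{v1_{J_j}}w\rangle|$ over unit filters supported in $I_j\cap[1,D]$.

**Lemma 2** *Assume A.1. Let $\varepsilon$ be small, $D\ge D_0(\varepsilon)$ and $\tau^8\le B\le D^{\varepsilon^3/4}$. Outside an event of probability at most $K\tau B^{-1/4}$, the following hold.*

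*(a) For every interval $W$ of at most $101B$ times, $\|v^\sharp1_W\|\le(1+\varepsilon)\tau$. In particular $\|v\|_\infty\le2\tau$. Moreover, $v^\sharp$ vanishes within $101B$ of both ends of $[1,D]$.*

*(b) $\lambda\ge(1-K\varepsilon)\Lambda\tau^m$.*

*(c) There is an index $j_*$ such that, with $I=((j_*-4)B,(j_*+4)B)$,*
$$\lambda_j\le\lambda_{j_*}-c\tau^mB^{-3/4}\quad\text{for }|j-j_*|\ge4,\qquad\|\hat w1_{I^c}\|\le KB^{-1/8}.\tag{5}$$

*Proof:* (a) Put $s=1/(1+\varepsilon)$. For each coefficient,
$$\mathrm E\exp\big(s(v^\sharp_a)^2/2\big)\le1+(1-s)^{-1/2}D^{-\varepsilon^3/2}.$$
Hence $\mathrm E\exp(s\|v^\sharp1_W\|^2/2)\le2$ for large $D$. By Markov's inequality, a given $W$ fails with probability at most $2D^{-1-\varepsilon}$, and it suffices to check $2D$ intervals. The claim about the ends fails with probability $O(BD^{-\varepsilon^2})$. Both totals are $O(B^{-1/4})$.

(b) Choose a unit FIR filter $f$ with $|T(f^R)|\ge1-\varepsilon$, and an interval containing all times within $1/\varepsilon$ of its support. A number proportional to $D$ of disjoint translates of this interval fit in $[1,D]$.

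On each translate, independently, $v$ is within 1 in supremum norm of the corresponding shift of $(1-\varepsilon)\tau f$ with probability $D^{-(1-\varepsilon)^2+o(1)}$. This therefore happens somewhere, except with probability at most $\exp(-D^\varepsilon)$. Use that shift of $f$ in (1), and apply (4) with $b=2\tau$, $\sigma=1$ and $t=1/\varepsilon$.

(c) We first use the IMS localization formula [18]. Let $\chi_j(k)=\cos(\frac\pi2(k/B-j))$ on $I_j$, and $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ and
$$1-\sum_j\chi_j(k)\chi_j(k')=\tfrac12\sum_j(\chi_j(k)-\chi_j(k'))^2\le K|k-k'|/B .$$
By A.1 and (a), $\langle\hat w,\mathbf C_v\hat w\rangle$ differs from $\sum_j\langle\chi_j\hat w,\mathbf C_v\chi_j\hat w\rangle$ by $O(\tau^m/B)$. Truncating $v$ by means of (4), we obtain
$$\max_j\lambda_j-K\tau^m/B\ \le\ \lambda\ \le\ \sum_j\|\chi_j\hat w\|^2\lambda_j+K\tau^m/B.\tag{6}$$

Next we exclude near ties, using the homogeneity of $\lambda_j$ in $v$. Let $\mu_j=\max_{|l-j|\ge4}\lambda_l$. It is almost surely positive for large $D$, since a nonzero polynomial in $v$ almost surely does not vanish. Write $\lambda_j=r^m\Gamma$, where $r=\|v1_{J_j}\|$ and $\Gamma$ depends only on the direction of $v1_{J_j}$. Then $r$ is independent of $(\Gamma,\mu_j)$, and $r^2$ is chi-square with $\nu\le4QB$ degrees of freedom.

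Put $x=K\tau\sqrt B$, with $K$ large enough that $x\ge\max(1,\sqrt\nu)$. The bound $\mathrm P(r^2\ge\nu+2\sqrt{\nu t}+2t)\le e^{-t}$ of [19], with $t=\tau^2$, gives $\mathrm P(r^2>\nu+x)\le D^{-2}$.

The density of $\log r$ is $\phi(s)\propto\exp(\nu s-e^{2s}/2)$. If $e^{2s}\le\nu+x$, then $(\log\phi)'\ge-5x$ on $[s,s+1/(2x)]$. It follows that $\phi(s)\le25x\,\mathrm P(\log r>s)$. Conditioning on $(\Gamma,\mu_j)$, we get for every $\delta>0$
$$\mathrm P(\mu_j\le\lambda_j\le e^{m\delta}\mu_j,\ r^2\le\nu+x)\le25x\delta\,\mathrm P(\lambda_j\ge\mu_j).$$

Almost surely, at most four indices satisfy $\lambda_j\ge\mu_j$. Indeed, two such indices at distance 4 or more would give equal positive values, which has probability zero. Let $j_*$ maximize $\lambda_j$. Summing over $j$ yields
$$\mathrm P(\lambda_{j_*}\le e^{m\delta}\mu_{j_*})\le100x\delta+1/D .$$

Take $\delta=B^{-3/4}$. By (b) and (6), $\lambda_{j_*}\ge\tau^m/2$, which gives the first part of (5). Inserting it in (6) gives $\sum_{|j-j_*|\ge4}\|\chi_j\hat w\|^2\le KB^{-1/4}$, which implies the second part. ■

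### 3.3. Convergence to a global maximizer

**Proposition 1** *Assume A.1. For every $\zeta>0$ there is $\gamma>0$ such that, for all large $D$, with probability at least $1-D^{-\gamma}$,*
$$\left|\frac{\lambda}{(2\log D)^{(R-2)/2}}-\Lambda\right|\le\zeta$$
*and, if A.2 also holds,*
$$\mathrm{dist}(\hat w,\mathcal M)\le\zeta .$$
*In particular, under A.1 and A.2, $|T(\hat w^R)|\to\Lambda$ in probability.*

*Proof:* Work on the event of Lemma 2. Let $W=[(j_*-50)B,(j_*+50)B]$ and $z=v^\sharp1_W$. Apply (4) to $\hat w1_I$ with $\sigma=\varepsilon\tau$ and $t=B$, and bound the contribution of $\hat w1_{I^c}$ by (3) and (5). This gives
$$\lambda=|T(\hat w,\hat w,z^m)|+O(\varepsilon\tau^m).$$
By (2) and parts (a) and (b) of Lemma 2,
$$(1-K\varepsilon)\tau^m\le|T(\hat w,\hat w,z^m)|\le\|z\|^m\le(1+\varepsilon)^m\tau^m .$$
Thus $\lambda^{1/m}$ and $\|z\|$ both equal $(1+O(\varepsilon))\tau$. Since $z\ne0$, part (a) also gives $W\subset[1,D]$.

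The unit filters $\hat w$ and $z/\|z\|$ achieve the bound (2) up to $O(\varepsilon)$. Under A.2, Lemma 1 makes them close to $e$ and $\pm e$ for some $e\in\mathcal M$, uniformly as $\varepsilon\to0$. For $\varepsilon$ small in terms of $\zeta$, we therefore have
$$|\lambda^{1/m}-\tau|\le\zeta\tau,\qquad\|\hat w-e\|\le\zeta,\qquad\|(v\mp\tau e)1_W\|_\infty\le\zeta\tau .\tag{7}$$
This holds for every $B$ allowed in Lemma 2. The choice $B=\lfloor D^{\varepsilon^3/4}\rfloor$ gives the stated probability. ■

The last inequality in (7) shows that, where the equalizer lives, the random reference already has the shape of that equalizer.

## 4. LIMIT LAW AND REFERENCE UPDATES

### 4.1. Behaviour near a maximizer

Let $e\in\mathcal M$. The first-order condition reads $\mathbf C_ee=T(e^R)e$. Let $H$ be the restriction of $\mathbf C_e/T(e^R)$ to $e^\perp$. It is compact, since (4) makes $\mathbf C_e$ a norm limit of operators with summable entries.

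By (2) and the second-order condition, the spectrum of $H$ lies in $[-1,1/(R-1)]$. Our nondegeneracy assumption excludes the endpoints.

**A.3** For every $e\in\mathcal M$, neither $-1$ nor $1/(R-1)$ is an eigenvalue of $H$.

This implies A.2, since a plane as in A.2 produces the eigenvalue $-1$. It also makes the maximizers isolated. By Lemma 1, $\mathcal M$ then consists of finitely many filters $e_1,\dots,e_P$, distinct up to sign and shift, together with their opposites and shifts. For each of them, set
$$L=mH(1-H)^{-1},\qquad S=(m-1)H+2mH^2(1-H)^{-1}.$$
A direct computation gives
$$1-S=(1+H)\big(1-(R-1)H\big)(1-H)^{-1}\ge c>0.\tag{8}$$

Fix $e=e_p$, and let $\|g-e\|_\infty$ be small. By (4) and A.3, $\mathbf C_g$ has a simple dominant eigenvalue, separated in modulus from the rest of the spectrum by a fixed gap. Let $w(g)$ be its unit eigenvector close to $e$, and let $F(g)=\|\mathbf C_g\|^{1/m}$. Near $e$, both are Lipschitz in $g$ for the supremum norm.

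**Lemma 3** *Assume A.1 and A.3, with $\Lambda=1$.*

*(a) For $\|g-e\|_\infty$ small, $\sum_ak_a^2\,w(g)_a^2\le K$. In particular, $e$ is absolutely summable.*

*(b) The operator $H$ is trace class. There is a form $q(h)=\sum\beta_ah_a^2$, with summable weights $\beta_a\ge0$, such that $|\langle h,Sh\rangle|+\|Lh\|^2\le Kq(h)$ on $e^\perp$. For $h\in e^\perp$ with $\|h\|_\infty$ small,*
$$F(e+h)^2=1+\langle h,Sh\rangle+O(\|h\|_\infty q(h)),$$
$$w(e+h)=e+Lh+O(\|h\|_\infty q(h)^{1/2}).$$

*Proof:* We may assume $T(e^R)=1$. Let $\theta\ge1/2$ be the dominant eigenvalue of $\mathbf C_g$.

(a) Since $\mathbf C_e$ is compact and $g$ is close to $e$, there is a fixed $k_0$ such that $|\langle f,\mathbf C_gf\rangle|\le\|f\|^2/4$ whenever $f$ vanishes on $[-k_0,k_0]$. Let $\varphi(k)=\min\{(|k|-k_0)_+,t\}$. By A.1, the commutator $[\varphi,\mathbf C_g]$ has norm at most $K$, uniformly in $t$. For $w=w(g)$ we have
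$$(\theta-\mathbf C_g)\varphi w=[\varphi,\mathbf C_g]w .$$
The inner product with $\varphi w$ gives $\|\varphi w\|\le4K$, and we let $t\to\infty$. The summability of $e=w(e)$ follows by the Cauchy–Schwarz inequality.

(b) Put $\beta_a=\sum_{a_2,\dots,a_R}|\kappa(a,a_2,\dots,a_R)||e_{a_2}|$. Then $\beta_a\le A$ and $\sum\beta_a\le A\sum|e_a|$. The Cauchy–Schwarz inequality gives
$$|T(e,f,h,h_1,\dots,h_{m-1})|\le q(f)^{1/2}q(h)^{1/2}\prod_i\|h_i\|_\infty .\tag{9}$$
In particular $|\langle f,Hh\rangle|\le q(f)^{1/2}q(h)^{1/2}$. This shows that $H$ is trace class, and gives the bounds on $S$ and $L$.

Let $V=\mathbf C_{e+h}-\mathbf C_e$, so that $\|V\|=O(\|h\|_\infty)$. The binomial expansion and (9) give
$$Ve=mHh+O(\|h\|_\infty q(h)^{1/2}),\qquad\langle e,Ve\rangle=\tbinom m2\langle h,Hh\rangle+O(\|h\|_\infty q(h)).$$
Let $\Pi$ be the projection onto $e^\perp$. The dominant eigenvector is proportional to $e+f$, where
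$$f=(\theta-H-\Pi V\Pi)^{-1}\Pi Ve,\qquad\theta=1+\langle e,Ve\rangle+\langle Ve,f\rangle .$$
The inverse equals $(1-H)^{-1}+O(\|h\|_\infty)$. Both expansions now follow from $F^2=\theta^{2/m}$ and $q(h)\le K\|h\|_\infty^2$. ■

### 4.2. Selection probabilities and mean square error

Choose the index $\hat p$, and the sign and shift of $\hat w$, that minimize $\|\hat w-e_{\hat p}\|$. With this alignment, put $\hat X=\sqrt{2\log D}\,(\hat w-e_{\hat p})$. If $H_p$ is the operator attached to $e_p$, define
$$\Delta_p=\det\left[\frac{1-H_p}{(1+H_p)(1-(R-1)H_p)}\right]^{1/2},\qquad\Sigma_p=\frac{(R-2)^2H_p^2}{(1-H_p^2)(1-(R-1)H_p)} .$$
The Fredholm determinant exists by Lemma 3.

**Proposition 2** *Assume A.1 and A.3. As $D\to\infty$,*
$$\mathrm P(\hat p=p)\to\pi_p\triangleq\frac{\Delta_p}{\Delta_1+\dots+\Delta_P}.$$
*Conditionally on $\hat p=p$, $\hat X$ converges in law in $\mathcal H$ to a centred Gaussian vector $N_p$ of $e_p^\perp$ with covariance $\Sigma_p$. Moreover,*
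$$\mathrm E\{\mathrm{dist}(\hat w,\mathcal M)^2\}=\frac{\sum_p\pi_p\,\mathrm{tr}\,\Sigma_p+o(1)}{2\log D}.\tag{10}$$

Since $\mathbf u$ is white, (10) is the mean square error between the equalizer output and the nearest globally optimal output.

*Proof:* Take $B=\lceil\tau^{20}\rceil$, so that the exceptional probability in Lemma 2 is $O(\tau^{-4})$. By a diagonal argument, we can choose $\omega=\omega(D)\to0$, with $\omega\ge\tau^{-1/2}$, and an event $\mathcal G$ of probability at least $1-\tau^{-3}$, with the following property. On $\mathcal G$ we have $\|v\|_\infty\le2\tau$, $W\subset[1,D]$, the bounds (5), and the bounds (7) with $\zeta=\omega^2$.

*Step 1: local variables.* A site is a pair $\alpha=(p,n)$ such that $U_n=[n-10B,n+10B]\subset[1,D]$. Let $e_\alpha$ be $e_p$ shifted by $n$, and let $\tilde e_\alpha$ be its normalized restriction to $U_n$. Lemma 3(a) gives $\|\tilde e_\alpha-e_\alpha\|\le K/B$. Decompose
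$$g_n\triangleq v1_{U_n}=\rho\,\tilde e_\alpha+\xi,\qquad\xi\perp\tilde e_\alpha .$$
Here $\rho$ is standard normal and independent of $\xi$, and also $\xi\perp e_\alpha$. Put $F_n=\|\mathbf C_{g_n}\|^{1/m}$ and
$$\Omega_\alpha=\big\{\,\big||\rho|-\tau\big|\le\omega\tau,\ \ \|\xi\|_\infty\le\omega\tau\,\big\}.$$
On $\Omega_\alpha$, let $w_\alpha$ be the dominant unit eigenvector of $\mathbf C_{g_n}$ close to $e_\alpha$. With the time origin moved to $n$, Lemma 3 applied to $g_n/\rho$ gives
$$F_n^2=\rho^2+\langle\xi,S\xi\rangle+O(\omega q(\xi)+\tau^2/B),\tag{11}$$
$$X_\alpha\triangleq\tau(w_\alpha-e_\alpha)=\mathrm{sign}(\rho)L\xi+O(\omega q(\xi)^{1/2}+\tau/B).\tag{12}$$

Let $t_n$ be the maximum of $(1-\omega/2)\tau$ and of all $F_{n'}$ such that $|n'-n|>20B$ and some $\Omega_{(p',n')}$ occurs. This is the level that a site at $n$ has to beat. It is independent of $g_n$ and does not depend on $p$. Define
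$$E_\alpha=\Omega_\alpha\cap\{F_n>t_n\}\cap\{t_n\le(1+\omega/2)\tau\}.$$

For distinct sites $\alpha$ and $\alpha'=(p',n')$, and for large $B$,
$$\|(e_\alpha\pm e_{\alpha'})1_{[n'-B,n'+B]}\|_\infty\ge c.\tag{13}$$
Indeed, bounded values of $|n-n'|$ give finitely many nonzero differences up to shift. For large $|n-n'|$, it suffices to look at the largest coefficient of $e_{\alpha'}$.

By (13), $\Omega_\alpha$ and $\Omega_{\alpha'}$ are incompatible if $|n-n'|\le9B$. By definition, $E_\alpha$ and $E_{\alpha'}$ are incompatible if $|n-n'|>20B$. Hence at most three events $E_\alpha$ ever occur together.

*Step 2: on $\mathcal G$, exactly one $E_\alpha$ occurs, and it describes $\hat w$.* Choose the sign of $\hat w$ so that the filter $e$ of (7) is a shift of some $e_p$, say by $n$, and put $\alpha=(p,n)$. By (5), $|n-j_*B|\le5B$ for large $D$. So $U_n$ contains all times within $B$ of $I$, and $U_{n'}\subset W$ whenever $|n'-n|\le20B$. In particular $\alpha$ is a site. The last inequality of (7) and the summability of $e$ imply $\Omega_\alpha$.

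We have $1_{[1,D]}\mathbf C_v\hat w=\pm\lambda\hat w$. Using (3) with separated supports, (4) and (5), we deduce
$$\|(\mathbf C_{g_n}\mp\lambda)\hat w\|\le K\tau^mB^{-1/8}.$$
The spectral gap of $\mathbf C_{g_n}$ is at least $c\tau^m$, and $\lambda\sim F_n^m\sim\tau^m$. Hence $\|\hat w-w_\alpha\|\le KB^{-1/8}$ and $|F_n^m-\lambda|\le K\tau^mB^{-1/8}$. It follows that
$$\hat p=p,\qquad\|\hat X-X_\alpha\|\le K\tau^{-3/2},\qquad F_n=(1+O(\omega^2))\tau .\tag{14}$$

Now suppose that $\Omega_{\alpha'}$ occurs for some $\alpha'\ne\alpha$. By (7) and (13), $|n'-n|>20B$. Let $j$ be an integer nearest to $n'/B$, so that $|j-j_*|\ge4$. By Lemma 3(a), $w_{\alpha'}$ has norm $O(1/B)$ outside $I_j$. Then (4) gives
$$F_{n'}^m\le\lambda_j+K\tau^m/B,\qquad\lambda_{j_*}\le F_n^m+K\tau^m/B .$$
The gap in (5) exceeds these errors, so $F_{n'}<F_n$. Thus $E_{\alpha'}$ fails. Together with (14), this also shows that $E_\alpha$ holds.

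*Step 3: Laplace's method at one site.* Let $\Psi$ be either a bounded Lipschitz function on $\mathcal H$ or the function $\|\cdot\|^2$. We claim that, uniformly over deterministic $t$ with $|t-\tau|\le\omega\tau/2$,
$$\frac{\mathrm E\{\Psi(X_\alpha)1_{\Omega_\alpha}1_{F_n>t}\}}{\mathrm P(|\rho|>t)}\longrightarrow\Delta_p\,\mathrm E\Psi(N_p).\tag{15}$$

Move the time origin to $n$. Realize $\xi$ as $\Pi_BG$, where $G$ is a fixed white Gaussian sequence and $\Pi_B$ projects onto the filters supported in $[-10B,10B]$ and orthogonal to $e_p$. Put $\xi_\infty=G-\langle G,e_p\rangle e_p$. As $\beta$ is summable, $\mathrm E\,q(\xi-\xi_\infty)\to0$. By Lemma 3(b), $L\xi$ and $\langle\xi,S\xi\rangle$ therefore converge in probability, to limits denoted $L\xi_\infty$ and $\langle\xi_\infty,S\xi_\infty\rangle$. Also, $\mathrm P(\|\xi\|_\infty>\omega\tau)\le KBe^{-\tau/2}\to0$.

By the standard Gaussian tail estimates, the ratio $\mathrm P(\rho^2>t^2-s)/\mathrm P(\rho^2>t^2)$ tends to $e^{s/2}$, locally uniformly in $s$. It is at most $Ke^{s/2}$ for all $s\le t^2/2$. The constraint on $|\rho|$ in $\Omega_\alpha$ does not affect the limit, because $\omega\tau^2\to\infty$. So (11) gives, in probability,
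$$\frac{\mathrm P(\Omega_\alpha,\ F_n>t\mid\xi)}{\mathrm P(|\rho|>t)}\longrightarrow\exp\big(\tfrac12\langle\xi_\infty,S\xi_\infty\rangle\big),$$
and each sign of $\rho$ contributes one half of the limit.

On $\Omega_\alpha$ we have $q(\xi)\le K\omega^2\tau^2$. The left side is therefore at most $K\exp(\frac12\langle\xi,S\xi\rangle+K\omega q(\xi))$. The moment of order $1+c$ of this exponential is
$$\det(1-\Pi_BY\Pi_B)^{-1/2},\qquad Y=(1+c)(S+2K\omega\,\mathrm{diag}\,\beta).$$
For small $c$ and large $D$, the spectrum of $Y$ stays below a constant smaller than 1, by (8), and its trace norm is bounded. This moment is thus bounded.

Finally, $|\Psi(X_\alpha)|\le K_\Psi(1+q(\xi))$, and each moment of $q(\xi)$ is bounded. By uniform integrability and (12), the limit in (15) is
$$\mathrm E\big\{\Psi(L\xi_\infty)\exp(\tfrac12\langle\xi_\infty,S\xi_\infty\rangle)\big\}.$$
The exponential weight has mean $\det(1-S)^{-1/2}=\Delta_p$. Once normalized, it makes $L\xi_\infty$ Gaussian with covariance $L(1-S)^{-1}L=\Sigma_p$. This proves (15).

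*Step 4: summation over sites.* The vectors $\hat X$ and $X_\alpha$ have norm at most $2\tau$, at most three $E_\alpha$ occur together, and $\mathrm P(\mathcal G^c)\le\tau^{-3}$. Step 2 therefore gives
$$\mathrm E\{\Psi(\hat X)1_{\hat p=p}\}=\sum_n\mathrm E\{\Psi(X_{(p,n)})1_{E_{(p,n)}}\}+o(1).$$
Condition on $t_n$ and apply (15). The right side becomes
$$Z_D\big(\Delta_p\,\mathrm E\Psi(N_p)+o(1)\big)+o(1),$$
where $Z_D=\sum_n\mathrm P\big(|\rho'|>t_n,\ t_n\le(1+\omega/2)\tau\big)$ and $\rho'$ is an independent standard normal variable. The number $Z_D$ depends on neither $p$ nor $\Psi$. Taking $\Psi=1$ and summing over $p$ shows that $Z_D\to1/\sum_p\Delta_p$. All three assertions follow. ■

### 4.3. Updating the reference

The experiments of [6] feed the output back as the next reference. Let $w^{(1)}=\hat w$, and let $w^{(i+1)}$ be a dominant unit eigenvector of $\mathbf C_{w^{(i)}}$ on $\mathcal H$, with no length constraint. These updates remove the logarithmic error in (10).

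**Proposition 3** *Assume A.1 and A.3, and that each $1+(R-3)H_p$ is positive definite, which is automatic for $R=3,4$. There are $\gamma>0$ and $\vartheta<1$ such that, for large $D$ and with probability at least $1-D^{-\gamma}$, some $e\in\mathcal M$ satisfies $\min_\pm\|w^{(i)}\pm e\|\le\vartheta^i$ for all $i\ge1$.*

*Proof:* An eigenvalue $\mu$ of $H_p$ satisfies $|m\mu/(1-\mu)|<1$ exactly when $(R-1)\mu<1$ and $1+(R-3)\mu>0$. As $H_p$ is compact, $\|L\|<1$.

A unit filter $z$ near $e$ is proportional to $e+h$, with $h\perp e$ and $\|h\|\sim\|z-e\|$. Since $q(h)\le A\|h\|^2$, Lemma 3(b) gives $\|w(z)-e\|\le\vartheta\|z-e\|$ on a ball of fixed radius $\zeta\le\vartheta$, for some $\vartheta<1$. Proposition 1 places $\hat w$ in such a ball with the required probability. ■

## 5. EXAMPLES

The following cases are computed in closed form.

**Example 1:** *The model of [6]*

Consider a noiseless invertible mixture of independent i.i.d. sources satisfying A.1. The exact equalizers form an orthonormal basis of $\mathcal H$ in which $T$ is diagonal. So $\mathcal M$ consists of the equalizers of the sources whose $R$-th cumulant is largest in modulus, and every $H_p$ vanishes.

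A long reference thus extracts one of these sources, each with the same limiting probability, whatever the channel. The constant in (10) is zero.

**Example 2:** *More sources than sensors*

Take $R=6$ and
$$\mathbf u(n)=\sqrt{2/3}\,\sum_{j=0}^2s_j(n)\big(\cos\tfrac{j\pi}3,\ \sin\tfrac{j\pi}3\big)^T,$$
with independent unit-variance i.i.d. sources of common sixth cumulant $c_6\ne0$. No source can be recovered exactly by linear filtering.

A single unit tap of angle $\theta$ gives $T(w^6)=c_6(10+\cos6\theta)/36$. The maximizers are the single taps with $\theta=j\pi/3$. Each $H_p$ has one nonzero eigenvalue, equal to $1/11$. Hence
$$\mathrm E\{\mathrm{dist}(\hat w,\mathcal M)^2\}\sim\frac{11}{90\log D},$$
so the logarithmic rate cannot be improved in general.

Now add a third sensor carrying a fourth independent unit-variance i.i.d. source, with sixth cumulant $11c_6/36$. There are then four maximizers of equal height, up to sign and shift. The first three have $\Delta_p=\sqrt{55}/6$, and the fourth has $\Delta_p=1$. The fourth is selected with limiting probability $2/(2+\sqrt{55})\approx0.21$ rather than $1/4$.

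**Example 3:** *Failure without A.2*

Take $R=3$, and let $\mathbf u(n)$ be i.i.d. and uniform on the vertices of a centred equilateral triangle of circumradius $\sqrt2$. A single unit tap, at angle $\theta$ from a vertex, gives $T(w^3)=\Lambda\cos3\theta$.

The operator $\mathbf C_v$ is block diagonal. If the $k$-th tap of $v$ has polar coordinates $(r_k,\phi_k)$, the $k$-th block has quadratic form $\Lambda r_k\cos(2\theta+\phi_k)$. So $\hat w$ is a single tap whose angle is uniform modulo $\pi/2$, for every $D$. It does not approach $\mathcal M$, and A.2 cannot be omitted from the second part of Proposition 1.
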